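# The Price of Linear Function Retrieval in Hierarchical Caching with Symmetric Uncoded Placement at Many Mirror Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a shared-link caching system with uncoded placement, requests for linear combinations of files have the same optimal worst-case load as requests for single files. Kong, Wu and Cheng extended linear function retrieval to hierarchical systems with $K_1$ mirror sites and $K_2$ users per mirror site, assuming more files than users. We ask whether linear functions remain free when the library is smaller. We consider $N>K_2$ files, users without caches, and mirror sites that each store a fraction $\mu\in(0,1)$ of the symbol positions, the same positions in every file. For every $K_1$ and every finite field we achieve the first-layer load
$$\frac{K_2(1-\mu)}{\mu}\left[1-(1-\mu)\left(1+\frac{\mu}{K_2(1-\mu)}\right)^{-(N-K_2)}\right].$$
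In the limit of many mirror sites and large fields, this load is optimal among all such placements with linear delivery, whatever the subpacketization. For $K_2\ge2$ it is strictly larger than the optimal load of single file retrieval. When $N\le 3K_2/2$ and there are enough mirror sites, a strict gap holds over every field, even for nonlinear delivery.

## I. Introduction

Coded caching uses stored content to make one transmission useful to several receivers. Maddah-Ali and Niesen introduced the centralized scheme (MN scheme) in [1] and a decentralized version in [2]. Under uncoded placement, the MN scheme is optimal when there are at least as many files as users [3]. With fewer files some of its messages are redundant, and removing them again gives the optimal load [4].

Wan, Sun, Ji, Tuninetti and Caire [5] allowed each user to request an element-wise linear combination of the files. With suitable signs in the MN messages, they obtained the same redundancy as in [4]. Thus, under uncoded placement, linear function retrieval costs nothing extra for any library size. More general coefficients were studied in [6], and linear requests are used to provide privacy in [7].

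The $(K_1,K_2;M_1,M_2;N)$ hierarchical caching system of [8] has a server with $N$ files and $K_1$ mirror sites with caches of $M_1$ files. Each mirror site serves $K_2$ users with caches of $M_2$ files. Kong, Wu and Cheng [9] studied linear function retrieval in this system by means of hierarchical placement delivery arrays (HPDAs). They assume $N>K_1K_2$, so that the demand matrix can have full row rank. For $M_2=0$ and integer $t=K_1M_1/N$, their hybrid construction gives the first-layer load
$$R_1=K_2\,\frac{K_1-t}{t+1}.\tag{1}$$
For such libraries, (1) is optimal under uncoded placement even for single file retrieval [10].

Linear functions are therefore free if all the memory is at the users, and also if all the memory is at the mirror sites and the library is large. We ask what happens when the memory is at the mirror sites and the library is small. Each cache then requests a $K_2$-dimensional space of functions, and these spaces are necessarily dependent.

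Several *file* requests per cache were treated in [11] up to a constant factor, and in [12], [13] exactly for some small systems. The scheme of [14] serves arbitrary linear functions of all library symbols, without a matching converse. To our knowledge, the load of several element-wise linear requests per cache has not been determined for small libraries.

### A. Contribution and Paper Organization

We take $M_2=0$, $0<M_1<N$ and $N>K_2$. The placement is uncoded and treats all files alike, as in every scheme realized by an HPDA without keys. Our results for this class are as follows.

- We give a linear scheme that exploits the dependence among the requests, for any number of mirror sites and any field (Theorem 1).
- We prove a converse for linear delivery that matches this scheme as the number of mirror sites and the field size grow (Theorem 2). For every $N>K_2\ge2$, the limiting load exceeds that of single file retrieval (Corollary 1).
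- For $N\le 3K_2/2$ and enough mirror sites, we prove a gap for arbitrary delivery over every field (Theorem 3). One instance needs only three files and six mirror sites (Example 2).

Section II defines the problem and Section III states the results. Sections IV–VI prove the theorems, and Section VII concludes the paper. The Appendix treats single file retrieval, which serves as the benchmark.

### B. Notations

- $[n]=\{1,\dots,n\}$, and entropies are in $q$-ary units.
- We abbreviate $K=K_1$, $L=K_2$, $S=N-L\ge 1$, $\mu=M_1/N$ and $x=1-\mu$.
- $V=\mathbb F_q^N$ consists of column vectors. For $I\subseteq[F]$, $\mathbb F_q^I$ consists of the row vectors of length $F$ supported on $I$.
- For a subspace $P\subseteq V$, $P^I$ is the space of $N\times F$ matrices whose columns lie in $P$ and are zero outside $I$.

## II. Problem Definitions

The library is a uniformly distributed matrix $W\in\mathbb F_q^{N\times F}$ whose rows are the files. No security or privacy constraint is imposed.

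*1) Placement phase:* For each $k\in[K]$, a set $B_k\subseteq[F]$ with $|B_k|\ge xF$ is chosen before the demands are known. Mirror site $k$ stores the columns of $W$ outside $B_k$. Following [5, Remark 3], we call this a *symmetric uncoded placement*. No symmetry among the mirror sites is assumed.

*2) Delivery phase:* User $i$ of mirror site $k$ requests $d_{k,i}W$, where $d_{k,i}$ is the $i$-th row of $D_k\in\mathbb F_q^{L\times N}$. The demand matrix $D$, obtained by stacking the $D_k$, is known to everyone. The server broadcasts a function $X$ of $(D,W)$ with at most $RF$ symbols. The delivery is *linear* if $X$ is $\mathbb F_q$-linear in $W$ for each $D$.

Since its users have no caches, mirror site $k$ must determine $D_kW$ from $X$ and its own cache. Forwarding $D_kW$ gives the second-layer load $L$, which is optimal in the worst case. So only the first-layer load $R$ is at issue.

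Let $R^*$ be the infimum of the worst-case load over all $F$, all symmetric uncoded placements and all deliveries. Let $R^{\rm lin}$ be the same infimum with linear delivery. Let $R^{\rm file}$ be defined as $R^*$, but with every $d_{k,i}$ a standard unit vector. Then $R^{\rm file}\le R^*\le R^{\rm lin}$.

## III. Main Results and Performance Analysis

### A. The Load under Linear Delivery

We begin with an example of the redundancy that the scheme uses.

**Example 1.** Let $K=6$, $L=2$, $N=3$, $\mu=1/6$ and $F=12$. Label the columns of $W$ by $w_{k,i}$, $k\in[6]$, $i\in[2]$, and let mirror site $k$ store $w_{k,1},w_{k,2}$. Every mirror site can decode from the $60$ symbols
$$d_{k,i}w_{k',i'}-d_{k',i'}w_{k,i},\qquad k<k',\quad i,i'\in[2].$$
Fix $k$ and a vector $p\ne0$ with $D_kp=0$. The library $w_{k',i}=(d_{k',i}p)\,p$ is zero on the cache of mirror site $k$ and makes all $60$ symbols zero. It is nonzero unless $Dp=0$, and in that case we instead put $p$ in one uncached column. Hence the $60$ symbols have rank at most $29$ in the $30$ symbols unknown to mirror site $k$. Hashing many copies (Lemma 2 below) gives $R^{\rm lin}\le 29/12$, whereas (1) gives $5$.

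For $x\in[0,1]$ define
$$\theta=\theta(x)=\frac{Lx}{1+(L-1)x},\qquad f(x)=Lx+x\sum_{j=1}^{S}\theta^j.\tag{2}$$
For $0<x<1$ we have $f(x)=\frac{Lx}{\mu}(1-x\theta^S)$, which is the load in the abstract.

**Theorem 1.** For all $K$ and $q$, we have $R^{\rm lin}\le f(x)$.

**Theorem 2.** Let $a\le q$ be a positive integer with $m=\lfloor K/a^{LS}\rfloor\ge1$. Under symmetric uncoded placement and linear delivery,
$$R^{\rm lin}\ge f(x)-\frac Sa-\frac{N^2}{2\sqrt m}.$$
In particular, for fixed $N,L,\mu$, we have $R^{\rm lin}\to f(x)$ as $K,q\to\infty$ at any relative speed.

### B. Comparison with Single File Retrieval

The following benchmark is proved in the Appendix.

**Lemma 1.** For all $K$ and $q$,
$$R^{\rm file}\le\min\left\{\frac{Lx}{\mu}\left(1-x^{N/L}\right),\ Lx+Sx^2\right\},$$
and both loads are achieved with linear delivery. As $K\to\infty$, $R^{\rm file}$ tends to the first expression if $L$ divides $N$, and to the second if $N\le2L$.

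**Corollary 1.** Let $N>L\ge2$ and $0<\mu<1$. Under symmetric uncoded placement,
$$\liminf_{K,q\to\infty}\left(R^{\rm lin}-R^{\rm file}\right)\ge\frac{Lx^2}{\mu}\left(x^{S/L}-\theta^S\right)>0.$$
If $L$ divides $N$, the middle expression is the limit of the difference.

*Proof.* Combine Theorems 1 and 2 with Lemma 1. Positivity follows from Bernoulli's inequality:
$$\theta^{-L}=\left(1+\frac{\mu}{Lx}\right)^L>1+\frac\mu x=x^{-1}.\qquad\blacksquare$$

For $L=1$ we have $\theta=x$ and the gap vanishes, in agreement with [5]. The next result needs neither linearity nor a large field.

**Theorem 3.** Let $L<N\le3L/2$ and $K\ge6$. Under symmetric uncoded placement, over every field and for arbitrary delivery,
$$R^*\ge Lx+\frac{4Sx^2}{3+x}-\frac{N}{\sqrt{\lfloor K/6\rfloor}}.$$
Hence $\liminf_{K\to\infty}(R^*-R^{\rm file})\ge S\mu x^2/(3+x)>0$.

**Remark 1.** Suppose that the users also have symmetric uncoded caches, with $M_1+LM_2<N$. Giving each mirror site the caches of its users shows that both converses hold with $\mu=(M_1+LM_2)/N$. The schemes of Lemma 1 can ignore the user caches. By continuity, both gaps persist for sufficiently small $M_2>0$.

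### C. Performance Analysis

As $K\to\infty$, the load (1) tends to $Lx/\mu$, and $L$ rounds of the scheme of [5] give $\frac{Lx}{\mu}(1-x^N)$. Delivering the whole library costs $Nx$. For $L\ge2$ we have $x<\theta<1$, so $f(x)$ is smaller than all three. The table lists the limiting loads for $\mu=1/2$.

| $(K_2,N)$ | $(2,3)$ | $(2,4)$ | $(3,4)$ | $(2,6)$ |
|---|---|---|---|---|
| Hybrid HPDA [9] | 2 | 2 | 3 | 2 |
| $K_2$ rounds of [5] | 1.750 | 1.875 | 2.813 | 1.969 |
| Whole library | 1.5 | 2 | 2 | 3 |
| **Optimal linear delivery, $q\to\infty$** | **1.333** | **1.556** | **1.875** | **1.802** |
| Converse of Theorem 3 | 1.286 | – | 1.786 | – |
| Optimal single file retrieval | 1.25 | 1.5 | 1.75 | 1.75 |

## IV. Proof of Theorem 1

We use two standard tools. The first is linear Slepian–Wolf hashing for several receivers, as in [15].

**Lemma 2.** Suppose that every mirror site can decode from $\Phi(W)$ and its cache, where $\Phi$ is linear. Put $r=\max_k\dim\Phi(V^{B_k})$. Then there is a linear delivery with $r+\lceil\log_qK\rceil$ symbols.

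*Proof.* Apply to $\Phi(W)$ a uniformly random linear map with that many outputs. The expected number of nonzero vectors of $\bigcup_k\Phi(V^{B_k})$ in its kernel is less than one. So some such map is injective on every $\Phi(V^{B_k})$. Each mirror site subtracts the contribution of its cache, inverts the map, and recovers $\Phi(W)$. ∎

The second is a Hilbert series estimate in the spirit of [16]. For a graded space $Y=\bigoplus_tY_t$ and $z>0$, put $h_z(Y)=\sum_tz^t\dim Y_t$.

**Lemma 3.** Let $A$ be a graded quotient of a finite-dimensional exterior algebra. If the ideal $\mathcal I$ is generated by $s$ elements of degree one, then $h_z(\mathcal I)\le\left(1-(1+z)^{-s}\right)h_z(A)$.

*Proof.* An element $\ell$ of degree one satisfies $\ell^2=0$. So multiplication by $\ell$ maps $A/\ell A$ onto $\ell A$ and raises the degree by one. Hence $h_z(\ell A)\le z\,h_z(A/\ell A)$, that is, $h_z(A/\ell A)\ge h_z(A)/(1+z)$. Apply this $s$ times. ∎

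### A. Placement Phase

By continuity of $f$ we may assume that $\mu$ is rational. Put $z=\mu/(Lx)$, so that $1+Lz=1/x$ and $1+z=1/\theta$.

The weight of a word $\sigma\in\{0,1,\dots,L\}^K$ is its number of nonzero letters. A *block of degree $t$* has one column $w_\sigma\in V$ for each word of weight $t$. Choose $F$ so that every $n_t=Fx^Kz^t$, $0\le t\le K$, is an integer. Divide the columns of $W$ into $n_t$ blocks of degree $t$ for each $t$. This uses $Fx^K(1+Lz)^K=F$ columns.

In every block, mirror site $k$ stores the columns $w_\sigma$ with $\sigma_k\ne0$. Thus $|B_k|=Fx^K(1+Lz)^{K-1}=xF$. The subfile sizes are those of the decentralized placement [2].

### B. Delivery Phase

Let $A$ be the exterior algebra on generators $e_{k,i}$, $k\in[K]$, $i\in[L]$, modulo all products $e_{k,i}e_{k,i'}$. It has the basis $e_\sigma=\prod_{k:\sigma_k\ne0}e_{k,\sigma_k}$, with the factors in increasing order of $k$. For $v\in V$ put
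$$\ell(v)=\sum_{k,i}(d_{k,i}v)\,e_{k,i}.$$
For each block of degree $t$, the server computes
$$\sum_{\sigma}\ell(w_\sigma)\,e_\sigma\in A_{t+1}.\tag{3}$$
The exterior product supplies signs, which play the role of those in [5], [6]. Let $\Phi(W)$ be the list of the elements (3) over all blocks. The server sends the hash of $\Phi(W)$ given by Lemma 2.

### C. Decodability

Let $\sigma_k=0$ and $i\in[L]$, and obtain $\tau$ from $\sigma$ by changing the $k$-th letter to $i$. The coefficient of $e_\tau$ in (3) is $\pm d_{k,i}w_\sigma$ plus terms involving columns $w_{\sigma'}$ with $\sigma'_k=i$. Mirror site $k$ stores these columns, so it obtains $d_{k,i}w_\sigma$.

### D. Performance

Fix $k$ and an $S$-dimensional subspace $P\subseteq\ker D_k$. Let $A^{(k)}$ be the subalgebra spanned by the $e_\sigma$ with $\sigma_k=0$, so that $h_z(A^{(k)})=x^{-(K-1)}$. Since $D_kP=0$, we have $\ell(P)\subseteq A^{(k)}$. Let $\mathcal I$ be the ideal of $A^{(k)}$ generated by $\ell(P)$.

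For a library in $P^{B_k}$, the element (3) lies in $\mathcal I_{t+1}$. Lemma 3 gives
$$\dim\Phi(P^{B_k})\le\sum_tn_t\dim\mathcal I_{t+1}=\frac{Fx^K}{z}h_z(\mathcal I)\le xF\,\frac{1-\theta^S}{z}=xF\sum_{j=1}^S\theta^j.\tag{4}$$
The codimension of $P^{B_k}$ in $V^{B_k}$ is $LxF$. Hence $\dim\Phi(V^{B_k})\le f(x)F$. By Lemma 2 the load is at most $f(x)+\lceil\log_qK\rceil/F$. Letting $F\to\infty$ proves Theorem 1. ∎

## V. Proof of Theorem 2

Subsections A and B hold for arbitrary delivery and are used again in Section VI. Linearity enters in Subsection C.

### A. Residual Uncertainty

Fix a scheme with load $R$ and a demand matrix. For a subspace $\mathcal A\subseteq V^{[F]}$ define
$$\gamma(\mathcal A)=H(W\mid X,\ W\bmod\mathcal A).$$
If the delivery is linear with kernel $\mathcal C$, then $\gamma(\mathcal A)=\dim(\mathcal C\cap\mathcal A)$.

**Lemma 4.** We have $\gamma(\{0\})=0$ and the following properties.

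- **G1.** If $\mathcal A\subseteq\mathcal A'$, then $0\le\gamma(\mathcal A')-\gamma(\mathcal A)\le\dim\mathcal A'-\dim\mathcal A$.
- **G2.** $\gamma(\mathcal A+\mathcal A')+\gamma(\mathcal A\cap\mathcal A')\ge\gamma(\mathcal A)+\gamma(\mathcal A')$.
- **G3.** If $Q$ is a subspace of $V$ and $I\subseteq B_k$, then $\gamma(Q^I)=\gamma((Q\cap\ker D_k)^I)$.
- **G4.** $RF\ge\dim\mathcal A-\gamma(\mathcal A)$.

*Proof.* The difference in G1 equals $H(W\bmod\mathcal A\mid X,W\bmod\mathcal A')$, which gives both bounds. By the same identity,
$$\begin{aligned}\gamma(\mathcal A+\mathcal A')-\gamma(\mathcal A')&=H(W\bmod\mathcal A'\mid X,\ W\bmod(\mathcal A+\mathcal A'))\\&\ge H(W\bmod\mathcal A'\mid X,\ W\bmod\mathcal A)=\gamma(\mathcal A)-\gamma(\mathcal A\cap\mathcal A').\end{aligned}$$
For G3, $W\bmod Q^I$ determines the cache of mirror site $k$, so together with $X$ it determines $D_kW$. Finally, the right side of G4 is the mutual information between $W$ and $X$ given $W\bmod\mathcal A$, which is at most $H(X)$. ∎

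### B. Averaging over Mirror Sites with Equal Demands

Let $x_j$ be the fraction of the mirror sites $k$ with $j\in B_k$. Number the columns so that $x_1\ge\dots\ge x_F$. The memory constraint gives $\sum_jx_j\ge xF$.

Suppose that $T\le K$ *types* are given, each specifying an $S$-dimensional subspace of $V$. Choose disjoint classes of $m=\lfloor K/T\rfloor$ mirror sites uniformly at random, one class per type. Let $x_{j,\tau}$ be the fraction of class $\tau$ with $j\in B_k$. This hypergeometric fraction has mean $x_j$ and variance at most $1/(4m)$. So we can fix the classes such that the numbers $\eta_j=\frac1T\sum_\tau|x_{j,\tau}-x_j|$ satisfy
$$\sum_j\eta_j\le\eta F,\qquad\eta=\frac1{2\sqrt m}.\tag{5}$$

Give every mirror site in a class a demand $D_k$ whose kernel is the subspace of its type. The remaining demands are arbitrary. Let $\mathbb E$ denote the average over the $Tm$ mirror sites $k$ in the classes. By (5), for every $J\subseteq[F]$,
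$$\mathbb E\,|J\setminus B_k|\le\sum_{j\in J}(1-x_j)+\eta F.\tag{6}$$
Applying G4 and G3 to $V^{B_k}$ and averaging gives
$$RF\ge N\sum_jx_j-\mathbb E\,\gamma\big((\ker D_k)^{B_k}\big)-N\eta F.\tag{7}$$
A *prefix* is a set $[j]$ with $j\le F$.

**Lemma 5.** Let $P\subseteq V$ be an $s$-dimensional subspace that depends only on the type of $k$. Let $c,\delta\ge0$ and $\psi:[0,1]\to\mathbb R$. Suppose that for every prefix $J$,
$$\mathbb E\left[\gamma(P^J)+c\,\gamma(P^{J\cap B_k})\right]\le\sum_{j\in J}\psi(x_j)+\delta F.$$
Then for every prefix $J$,
$$\mathbb E\,\gamma(P^{J\cap B_k})\le\sum_{j\in J}\frac{x_j\psi(x_j)}{1+cx_j}+\left(\frac{\delta}{1+c}+s\eta\right)F.$$

*Proof.* Put
$$\alpha_j=\mathbb E\left[\gamma(P^{[j]})-\gamma(P^{[j-1]})\right],\qquad\beta_j=\mathbb E\left[\gamma(P^{[j]\cap B_k})-\gamma(P^{[j-1]\cap B_k})\right].$$
The first bracket depends only on the type and lies in $[0,s]$ by G1. The second is zero if $j\notin B_k$, and by G2 it is at most the first if $j\in B_k$. Hence $\beta_j\le x_j\alpha_j+s\eta_j$. With $\omega_j=x_j/(1+cx_j)$, this implies
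$$\beta_j\le\omega_j(\alpha_j+c\beta_j)+s\eta_j.$$
The weights $\omega_j$ are nonincreasing and lie in $[0,1/(1+c)]$. By hypothesis, every prefix sum of $\alpha_j+c\beta_j-\psi(x_j)$ is at most $\delta F$. Summation by parts gives
$$\sum_{j\in J}\omega_j\big(\alpha_j+c\beta_j-\psi(x_j)\big)\le\frac{\delta F}{1+c}.$$
The claim follows from these two inequalities and (5). ∎

### C. The Tangent Inequality

The idea is as follows. If the kernel $\mathcal C$ contains a matrix $py$ for many vectors $p$, with the row $y$ depending on $p$, then it should also contain the derivatives $p'y+py'$. There are $L$ directions in which $p$ can leave $\ker D_k$, and the cache of mirror site $k$ must detect all the resulting matrices.

The next lemma replaces differentiation over a finite field. It is a form of the classical fact that a matrix pencil has few eigenvalues [17].

**Lemma 6.** Let $\mathcal Z$ be a subspace of $\mathbb F_q^J\times\mathbb F_q^J$. For $\lambda\in\mathbb F_q$ put
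$$\mathcal H_\lambda=\{y:(y,\lambda y)\in\mathcal Z\},\qquad\mathcal G_\lambda=\{y'-\lambda y:(y,y')\in\mathcal Z\}.$$
Then $\sum_\lambda\left[\dim\mathcal H_\lambda-\dim(\mathcal H_\lambda\cap\mathcal G_\lambda)\right]\le|J|$.

*Proof.* If $\lambda'\ne\lambda$, then $\mathcal H_{\lambda'}\subseteq\mathcal G_\lambda$. Order $\mathbb F_q$ arbitrarily. The term of $\lambda$ is then at most
$$\dim\sum_{\lambda'\le\lambda}\mathcal H_{\lambda'}-\dim\sum_{\lambda'<\lambda}\mathcal H_{\lambda'},$$
and these bounds telescope. ∎

We now choose the types. Fix $\Omega\subseteq\mathbb F_q$ with $|\Omega|=a$, and a basis $v_1,\dots,v_S,u_1,\dots,u_L$ of $V$. Let $U$ be the span of the $u_i$. A type is a matrix $\Lambda\in\Omega^{S\times L}$, so $T=a^{LS}$. Put
$$p_s=v_s+\sum_{i=1}^L\Lambda_{s,i}u_i,\qquad P_s=\operatorname{span}(p_1,\dots,p_s),\qquad P_0=\{0\}.$$
A mirror site of type $\Lambda$ has $\ker D_k=P_S$. Note that $V=P_S\oplus U$.

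**Lemma 7.** If the delivery is linear, then for every $s\in[S]$ and $J\subseteq[F]$,
$$\mathbb E\left[\gamma(P_s^J)+(L-1)\gamma(P_s^{J\cap B_k})\right]\le L\,\mathbb E\,\gamma(P_{s-1}^{J\cap B_k})+s\,\mathbb E|J\setminus B_k|+\frac{LF}{a}.\tag{8}$$

*Proof.* Let $\mathcal C$ be the kernel of the delivery. For each type and each $i\in[L]$ define
$$\mathcal H=\{y\in\mathbb F_q^J:p_sy\in\mathcal C+P_{s-1}^J\},\qquad\mathcal G^{(i)}=\{y\in\mathbb F_q^J:u_iy\in\mathcal C+P_s^J\},$$
and put $\varepsilon_i=\dim\mathcal H-\dim(\mathcal H\cap\mathcal G^{(i)})$.

**Step 1.** Fix all entries of $\Lambda$ except $\lambda=\Lambda_{s,i}$. Then $P_{s-1}$ is fixed, and $p_s=p+\lambda u_i$ for a fixed vector $p$. Apply Lemma 6 to
$$\mathcal Z=\{(y,y'):py+u_iy'\in\mathcal C+P_{s-1}^J\}.$$
Since $py+u_iy'=p_sy+u_i(y'-\lambda y)$, we have $\mathcal H_\lambda=\mathcal H$ and $\mathcal G_\lambda=\mathcal G^{(i)}$. Therefore $\mathbb E\,\varepsilon_i\le F/a$.

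**Step 2.** Fix a mirror site $k$ in one of the classes. Put $I=J\cap B_k$ and $\Delta=\gamma(P_s^I)-\gamma(P_{s-1}^I)$. Each matrix in $\mathcal C\cap P_s^I$ has a unique expression $p_1y_1+\dots+p_sy_s$. The map taking it to $y_s$ has kernel $\mathcal C\cap P_{s-1}^I$, and its image lies in $\mathcal H\cap\mathbb F_q^I$. So $\dim(\mathcal H\cap\mathbb F_q^I)\ge\Delta$, and hence
$$\dim(\mathcal G^{(i)}\cap\mathbb F_q^I)\ge\Delta-\varepsilon_i.$$

**Step 3.** Let $\mathcal A=P_s^J\oplus U^I$, and project $\mathcal C\cap\mathcal A$ to $U^I$. The kernel of this projection is $\mathcal C\cap P_s^J$. Its image contains the direct sum of the $L$ spaces $u_i(\mathcal G^{(i)}\cap\mathbb F_q^I)$. Thus
$$\gamma(\mathcal A)\ge\gamma(P_s^J)+L\Delta-\sum_i\varepsilon_i.$$
On the other hand, $(P_s+U)^I$ has codimension $s|J\setminus B_k|$ in $\mathcal A$, and $(P_s+U)\cap\ker D_k=P_s$. By G1 and G3,
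$$\gamma(\mathcal A)\le\gamma(P_s^I)+s|J\setminus B_k|.$$
Comparing the two bounds and averaging gives (8). ∎

### D. Completion of the Proof

Define $\varphi_s(x)=x\left(s-\sum_{j=1}^s\theta^j\right)$ on $[0,1]$. Since $1-\theta=(1-x)/(1+(L-1)x)$, we have
$$\varphi_s(x)=\theta\varphi_{s-1}(x)+sx(1-\theta)=\frac{x\left[L\varphi_{s-1}(x)+s(1-x)\right]}{1+(L-1)x}.\tag{9}$$
Put $\delta_s=s/a+s(s+1)\eta$. We show by induction on $s$ that for every prefix $J$,
$$\mathbb E\,\gamma(P_s^{J\cap B_k})\le\sum_{j\in J}\varphi_s(x_j)+\delta_sF.\tag{10}$$
The case $s=0$ is trivial. Assume (10) for $s-1$. By (6) and (8), the hypothesis of Lemma 5 holds for $P=P_s$ with
$$c=L-1,\qquad\psi(x)=L\varphi_{s-1}(x)+s(1-x),\qquad\delta=L\delta_{s-1}+s\eta+L/a.$$
Since $\delta/L+s\eta\le\delta_s$, Lemma 5 and (9) give (10).

Now $Nx-\varphi_S(x)=f(x)$ and $N+S(S+1)\le N^2$. Substituting (10) with $s=S$ and $J=[F]$ into (7) yields
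$$R\ge\frac1F\sum_jf(x_j)-\frac Sa-N^2\eta.\tag{11}$$
Each function $x\theta^j=L^jx^{j+1}/(1+(L-1)x)^j$ is increasing. It is also convex, because $(u,v)\mapsto u^{j+1}/v^j$ is convex for $u\ge0$, $v>0$. By Jensen's inequality, the average in (11) is at least $f(x)$. This proves the stated bound. The limit follows from Theorem 1 by first letting $K,q\to\infty$ with $a$ fixed, and then letting $a\to\infty$. ∎

**Remark 2.** The same cost arises on average for a uniformly random $D$, such as the one produced by adding uniform privacy vectors to the requests [7]. Fix $q$ and take $\Omega=\mathbb F_q$. For fixed $m$, with probability tending to one as $K\to\infty$, every type occurs at least $m$ times. On this event, choose $m$ mirror sites of each type at random. By exchangeability each class is a uniformly random $m$-set, so (5) holds in expectation. The bound (11) is valid with $\eta$ replaced by $\sum_j\eta_j/F$ and is linear in this quantity. Letting $K\to\infty$ and then $m\to\infty$, the expected load under linear delivery has lower limit at least $f(x)-S/q$.

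## VI. Proof of Theorem 3

### A. Six Types

The assumption $N\le3L/2$ means $3S\le N$. Choose injective linear maps $\iota_1,\iota_2,\iota_3:\mathbb F_q^S\to V$ with independent images, and let $V'$ be the sum of these images. Put $\iota_0=0$. The types are the six pairs $\{i,j\}\subset\{0,1,2,3\}$, with subspaces $P_{ij}=\operatorname{im}(\iota_i-\iota_j)$.

Fix an ordering $(i,j,l,n)$ of $\{0,1,2,3\}$. Over every field we have $V'=P_{ij}\oplus P_{il}\oplus P_{in}$. Put $Q=P_{ij}\oplus P_{il}$ and $Q'=P_{ij}\oplus P_{in}$. Then $P_{jl}$ lies in $Q$ and meets both $P_{ij}$ and $P_{il}$ trivially.

Let $k$ have type $\{j,l\}$ and let $k'$ have type $\{j,n\}$. For $J\subseteq[F]$ put $I=J\cap B_k$ and $I'=J\cap B_{k'}$. By G3,
$$\gamma(Q^I)=\gamma(P_{jl}^I),\qquad\gamma(P_{ij}^I)=\gamma(P_{il}^I)=0.$$
Moreover $Q^I\cap P_{ij}^J=P_{ij}^I$ and $(Q^I+P_{ij}^J)\cap P_{il}^J=P_{il}^I$. Two applications of G2 give
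$$\gamma(Q^J)\ge\gamma(P_{jl}^I)+\gamma(P_{ij}^J)+\gamma(P_{il}^J).$$
In the same way,
$$\gamma(Q'^J)\ge\gamma(P_{jn}^{I'})+\gamma(P_{ij}^J)+\gamma(P_{in}^J).$$
Since $Q\cap Q'=P_{ij}$, properties G2, G1 and G3 give
$$\gamma(Q^J)+\gamma(Q'^J)-\gamma(P_{ij}^J)\le\gamma(V'^J)\le\gamma(P_{jn}^{I'})+3S\,|J\setminus B_{k'}|.$$
Combining the last three displays, we obtain
$$\gamma(P_{ij}^J)+\gamma(P_{il}^J)+\gamma(P_{in}^J)+\gamma(P_{jl}^I)\le3S\,|J\setminus B_{k'}|.$$
Average this over the $24$ orderings and over $k,k'$ in their classes. With $P=\ker D_k$, the result is
$$\mathbb E\left[\gamma(P^J)+\tfrac13\gamma(P^{J\cap B_k})\right]\le S\,\mathbb E|J\setminus B_k|.\tag{12}$$

### B. The Resulting Load

By (6) and (12), Lemma 5 applies with $s=S$, $c=1/3$, $\psi(x)=S(1-x)$ and $\delta=S\eta$. Substituting its conclusion into (7) gives
$$R\ge\frac1F\sum_j\left[Nx_j-\frac{3Sx_j(1-x_j)}{3+x_j}\right]-(N+2S)\eta.$$
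The bracket equals $Lx_j+4Sx_j^2/(3+x_j)$, which is convex and increasing in $x_j$. Also $(N+2S)\eta\le N/\sqrt{\lfloor K/6\rfloor}$. Jensen's inequality gives the first claim of Theorem 3, and Lemma 1 gives the second. ∎

**Example 2.** Consider the system of Example 1 with any symmetric uncoded placement, and let each type occur once. By G1 and (12) with $J=[F]$, we have $\frac43\mathbb E\,\gamma(P^{B_k})\le F/6$. Then G3 and G4 give $R^*\ge\frac52-\frac18$. Together with Example 1 and Part A of the Appendix, this shows that over every field
$$R^{\rm file}\le\frac{56}{24}<\frac{57}{24}\le R^*\le\frac{58}{24}.$$

## VII. Conclusion

We studied hierarchical caching with symmetric uncoded placement at the mirror sites and no user caches. For linear delivery we determined the first-layer load of linear function retrieval in the limit of many mirror sites and large fields. For every $N>K_2\ge2$ and $0<M_1<N$, it exceeds the load of single file retrieval. For $N\le3K_2/2$ and enough mirror sites, a gap remains for arbitrary delivery over any field.

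We have not determined whether nonlinear delivery, a fixed small field, or a coded or file-dependent placement can give a limit below $f(x)$. Nonlinear delivery deserves particular attention, since in a different linear computation problem additive codes can outperform $\mathbb F_q$-linear ones [18].

## Appendix: Proof of Lemma 1

For the upper bounds we add requests if necessary, so that mirror site $k$ requests a set $U_k$ of exactly $L$ files.

### A. The Load $Lx+Sx^2$

Use the placement and the map (3) of Section IV with $L=N=1$ on each file separately. The demand of a mirror site is $1$ if it requests that file and $0$ otherwise. On the uncached symbols of mirror site $k$, a requested file contributes rank at most $xF$. Any other file contributes at most $x^2F$, by the computation (4) with one generator and $\theta=x$. Applying Lemma 2 to all files together gives the load $Lx+Sx^2$.

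In Example 2 we use only blocks of degree one, each with six symbols. The rank per block is at most $5$ for a requested file. For the other file it is at most $4$, since the multiplier $\ell(1)$ is either zero or lies in the kernel. The load is therefore at most $14/6$.

### B. The Load $\frac{Lx}{\mu}(1-x^{N/L})$

By continuity, assume $x=(1+\zeta)^{-L}$ with $\zeta$ rational. For each $T\subseteq[K]$, let $F_T=F\mu^{|T|}x^{K-|T|}$ columns be stored by exactly the mirror sites in $T$.

Let $\Gamma$ be the exterior algebra on generators $e_{k,n}$, $k\in[K]$, $n\in U_k$. Put $\ell_n=\sum_{k:n\in U_k}e_{k,n}$ and $\kappa=Lx/\mu$. Let $\mathcal Y$ be the direct sum, over all $t$, of $\kappa Fx^K\zeta^t$ copies of $\Gamma_t$. We choose $F$ so that these numbers are multiples of $L!$ and every $F_T$ is an integer.

The *support* of a monomial is the set of mirror sites whose generators occur in it. The number of monomial basis vectors of $\mathcal Y$ with support $T$ is
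$$\kappa Fx^K\left((1+\zeta)^L-1\right)^{|T|}=\kappa F_T.$$
Let $\mathcal Y^{(k)}$ be the span of those whose support avoids $k$. It has dimension $\kappa xF$ and codimension $LxF$.

Call linear maps $\Phi_n:\mathbb F_q^F\to\mathcal Y$, $n\in[N]$, *admissible* if they satisfy the following conditions.

1. Every component of every value of $\Phi_n$ lies in $\ell_n\Gamma$.
2. $\Phi_n(\mathbb F_q^{B_k})\subseteq\mathcal Y^{(k)}$ whenever $n\notin U_k$.

The admissible tuples form a vector space. Put $\Phi(W)=\sum_n\Phi_n(W_n)$, where $W_n$ is the $n$-th file.

**Rank.** The $S$ elements $\ell_n$ with $n\notin U_k$ contain no generator of mirror site $k$. So the uncached parts of these files are mapped into copies of the ideal that they generate in the subalgebra without those generators. Lemma 3 with $z=\zeta$ gives
$$\dim\Phi(V^{B_k})\le LxF+\kappa xF\left(1-x^{S/L}\right)=\kappa F\left(1-x^{N/L}\right).$$

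**Decodability.** By condition 2, mirror site $k$ can decode if the induced map
$$\Psi_k:\bigoplus_{n\in U_k}\mathbb F_q^{B_k}\to\mathcal Y/\mathcal Y^{(k)}$$
is invertible. Both spaces have dimension $LxF$. We first find an admissible tuple that works for one given $k$.

For $T\not\ni k$, there are $\kappa F_{T\cup\{k\}}=LF_T$ basis vectors with support $T\cup\{k\}$. Each is a copy of a monomial $e_G\,\xi$, where $\emptyset\ne G\subseteq U_k$, $e_G=\prod_{n\in G}e_{k,n}$, and $\xi$ has support $T$. Divide the copies of this monomial equally among the files in $G$. By symmetry, each $n\in U_k$ receives $F_T$ basis vectors. Match them with the $F_T$ positions stored by exactly $T$.

Let $\Phi_n$ send the unit vector at the position matched with a copy of $e_G\,\xi$ to the same copy of $\ell_ne_{G\setminus\{n\}}\xi$. All remaining unit vectors, for all files, are sent to zero. This tuple is admissible. Moreover, $\ell_ne_{G\setminus\{n\}}\xi$ equals $\pm e_G\,\xi$ plus monomials with fewer generators of mirror site $k$. So $\Psi_k$ is triangular with diagonal entries $\pm1$.

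Thus every $\det\Psi_k$ is a nonzero polynomial on the space of admissible tuples. Over a large enough extension field $\mathbb F_{q^r}$, some tuple makes all of them nonzero. We regard $r$ symbols of a file as one symbol of $\mathbb F_{q^r}$, and Lemma 2 gives the claimed load.

### C. The Lower Bound

We use the acyclic argument of [3], [4]. Let $r=\lceil N/L\rceil\le K$. Split the files into groups of sizes $L_1=\dots=L_{r-1}=L$ and $L_r=N-(r-1)L$. Let distinct mirror sites $k_1,\dots,k_r$ request these groups.

Put $I_i=B_{k_1}\cap\dots\cap B_{k_i}$, and let $V_i$ be the coordinate subspace of the files outside the first $i$ groups. The function $\rho(\mathcal A)=\dim\mathcal A-\gamma(\mathcal A)$ is monotone by G1, and G3 gives
$$\rho(V_{i-1}^{I_i})=L_i|I_i|+\rho(V_i^{I_i}).$$
Since $I_{i+1}\subseteq I_i$, iterating and using G4 yields $RF\ge\sum_iL_i|I_i|$.

For a uniformly random tuple of distinct mirror sites, the probability that $j\in I_i$ is at least $x_j^i-\binom r2/K$. By Jensen's inequality,
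$$R^{\rm file}\ge\sum_{i=1}^rL_ix^i-\frac NK\binom r2.$$
The sum equals $\frac{Lx}{\mu}(1-x^{N/L})$ if $L$ divides $N$, and $Lx+Sx^2$ if $N\le2L$. ∎
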